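\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\E{\mathbf{E}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\cR{\mathcal{R}}
\def\e{{\rm e}}
\def\rb{\overline{\varrho}}
\def\xr{\widehat{x}_{\rm rec}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\allowdisplaybreaks

\title{Causal Structure-Blind Signal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the filtering of a signal of unknown structure in Gaussian noise. The oracle inequality of Ostrovsky, Harchaoui, Juditsky and Nemirovski says that one can match, with leading constant one, any one-sided filter whose spectrum has small $\ell_1$-norm. That filter uses only the past, whereas their estimator needs the entire record. We prove an exact oracle inequality for an estimator which works with any prescribed delay, including zero, and solves one convex program per block of data. With full delay, the remainder is sharper than the original one. With no delay, it grows by logarithmic factors only. One of these is the logarithm of the signal-to-noise ratio, and a matching lower bound shows that no causal estimator can avoid it. As a consequence, sums of $s$ damped or undamped oscillations can be filtered causally with total squared error $\sigma^2s^2$ up to logarithmic factors, and the exponent of $s$ is optimal.
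\end{abstract}

\section{Introduction}
A complex-valued signal $(x_t)_{t\in\Z}$ is observed as
\begin{equation}\label{eq:model}
y_\tau=x_\tau+\sigma\zeta_\tau,\qquad -n\le\tau\le n,
\end{equation}
where $n\ge2$ and the real and imaginary parts of the $\zeta_\tau$ are independent $\mathcal{N}(0,1)$ variables. We want to estimate $x_0,\dots,x_n$. An estimator is \emph{causal} if $\widehat x_t$ is a function of $y_{-n},\dots,y_t$ for every $t$. The basic example is a linear filter $\widehat x_t=\sum_{\tau=0}^n\varphi_\tau y_{t-\tau}$, but choosing a good $\varphi$ requires knowledge of the signal.

Structure-blind methods \cite{JN09,HJNO15,OHJN16} learn the filter from the data. The main theorem of Ostrovsky et al.\ \cite[Theorem~2.1]{OHJN16} concerns signals within distance $\sigma\varkappa$ of an unknown shift-invariant subspace of dimension $s$. Their estimator $\widehat x$ is the least-squares fit among filters of spectral $\ell_1$-norm at most $\rb/\sqrt{n+1}$. For any such filter $\varphi^o$, with probability at least $1-\alpha$,
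\begin{equation}\label{eq:old}
\|x-\widehat x\|_{n,2}\le\|x-\varphi^o*y\|_{n,2}+C\sigma\sqrt{s+\rb\big(\varkappa\sqrt{\ln[1/\alpha]}+\ln[n/\alpha]\big)}.
\end{equation}
The same remainder appears in \cite{HJNO18}. For $\varkappa=0$, Ostrovskii \cite{O24} reduces the total squared error to $\sigma^2s$ with two-sided filters and, for non-exploding signals, to $\sigma^2s^2$ with one-sided filters, up to logarithmic factors.

None of these $\ell_2$-bounds applies to a causal estimator: even when the fitted filter is one-sided, its coefficients depend on the future. The causal guarantees in these papers are pointwise bounds at the last instant of the record. If an oracle filter has pointwise error $\sigma\rho/\sqrt n$, they exceed that error by a factor $\rho^2\sqrt{\ln n}$ \cite{OHJN16} or $\rho^2+\rho\sqrt{\ln n}$ \cite{HJNO18}, and a factor $\rho\sqrt{\ln n}$ is necessary \cite{HJNO15}. Summing worst-case pointwise bounds therefore cannot give an exact inequality. Standard regret bounds do not give one either. Those for online least squares \cite{Vovk01,AW01} and universal filtering \cite{MW09} grow at least linearly with the filter length, which here equals the number of time steps. Those for $\ell_1$-bounded or sparse comparators \cite{KW97,Ger13} grow polynomially with the amplitude of the observations.

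We show that the future is almost unnecessary for \eqref{eq:old}. Specifically:
\begin{itemize}
\item we construct a recursive estimator which processes the data in $J$ blocks and is causal when $J=n+1$;
\item we prove an exact oracle inequality for every $J$. For $J=1$ it sharpens \eqref{eq:old}, replacing $\rb\varkappa\sqrt{\ln[1/\alpha]}$ by $\varkappa\sqrt{\rb}$. For $J=n+1$ it loses only logarithmic factors;
\item we prove that the logarithmic factor on $s$ is the true price of causality, so that \eqref{eq:old} itself cannot hold for causal estimators;
\item we deduce that the minimax causal risk for sums of $s$ oscillations is $\sigma^2s^2$ up to logarithmic factors. The pointwise bounds of \cite{OHJN16,HJNO18} give $\sigma^2s^6$.
\end{itemize}
Our notation mostly follows \cite{OHJN16}.

\paragraph{Filters}
For a sequence $v$ we put $v_k^{k'}=[v_k;\dots;v_{k'}]$, $\|v\|_{n,2}=\|v_0^n\|_2$ and $[\Delta v]_t=v_{t-1}$. A filter is an element of the space $\C(\Z_0^n)$ of sequences supported on $\{0,\dots,n\}$, and $[\varphi*v]_t=\sum_\tau\varphi_\tau v_{t-\tau}$. We write $N=n+1$.

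\paragraph{Discrete Fourier transform}
Every filter has a unique expansion
\[
\varphi=\sum_{k=0}^nf_k\phi^k,\qquad \phi^k_\tau=N^{-1}\e^{-2\pi\imath k\tau/N},\quad 0\le\tau\le n.
\]
The $\ell_1$-norm of the unitary discrete Fourier transform of $\varphi$ is then $\|\varphi\|^*_{n,1}=\|f\|_1/\sqrt N$. Let $T(v)$ be the $N\times N$ matrix with columns $[\phi^k*v]_0^n$, so that $[\varphi*v]_0^n=T(v)f$. Row $t$ of $T(v)$ involves only $v_{t-n},\dots,v_t$.

The letters $c,c',C$ denote positive absolute constants which may change from line to line.

\section{Oracle inequality for recursive recovery}\label{sec:upper}
Split $\{0,\dots,n\}$ into consecutive nonempty intervals $B_1,\dots,B_J$. Let $I_j$, $I_{<j}$ and $I_{\le j}$ be the coordinate projectors in $\C^N$ onto $B_j$, $\bigcup_{i<j}B_i$ and $\bigcup_{i\le j}B_i$. Given $\rb\ge1$ and $0<\alpha\le1$, put
\begin{equation}\label{eq:par}
\ell=\ln[\e n/\alpha],\qquad L=\min\{J,\,1+\ln(2N)\},\qquad a=6L\rb,\qquad \Gamma=\frac{L\rb}{\sigma^2\ell}.
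\end{equation}
Write $T=T(y)$. The estimator maintains a spectrum $f^j\in\C^N$ and a vector $\gamma^j$ of positive step sizes, one for each frequency. It starts from $f^0=0$ and $\gamma^0_k=\Gamma/(2N)$. When block $B_j$ has been observed, $(f^j,\gamma^j)$ is chosen as a minimizer of the convex function
\begin{equation}\label{eq:step}
\|I_j(y_0^n-Tf)\|_2^2+\|I_{<j}T(f-f^{j-1})\|_2^2+\sum_{k=0}^n\frac{|f_k-f_k^{j-1}|^2+|f_k^{j-1}|^2}{\gamma_k}+\frac{a^2}{\Gamma-\|\gamma\|_1}
\end{equation}
subject to
\[
\|f\|_1\le\rb,\qquad \gamma_k\ge\gamma_k^{j-1}\ \text{ for all }k,\qquad \|\gamma\|_1<\Gamma.
\]
Sublevel sets are compact, so minimizers exist; we take the one of least Euclidean norm. The \emph{recursive recovery} is
\[
[\xr]_t=[Tf^j]_t,\qquad t\in B_j.
\]
Blocks of length $D+1$ give delay at most $D$. In particular, \emph{$\xr$ is causal when $J=n+1$}.

\paragraph{Step sizes}
The second and third terms of \eqref{eq:step} keep the filter from following the noise in the newest observations. The second resists changes of the fit on the past, and the third resists changes of individual Fourier coefficients. A frequency receives a larger step size when its coefficient becomes large. Step sizes never decrease, and all frequencies share the budget $\Gamma$.

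\paragraph{Hidden structure}
We work under the hypothesis of \cite{OHJN16}.

\paragraph{Assumption A}
{\em There is a linear space $\cS$ of two-sided sequences, with $\Delta\cS=\cS$ and $1\le s=\dim\cS\le n+1$, such that $x=x^{\cS}+\varepsilon$, where $x^\cS\in\cS$ and $\|\Delta^\tau\varepsilon\|_{n,2}\le\sigma\varkappa$ for $0\le\tau\le n$.}

\medskip\noindent
By \cite[Lemma~2.1]{OHJN16}, such a space is the solution set of an equation $\prod_{i=1}^s(1-w_i\Delta)v=0$ with nonzero $w_i\in\C$. We call $\cS$ \emph{stable} if all $|w_i|\le1$. This covers polynomials, damped and undamped oscillations with arbitrary frequencies, and their products. The estimator is given none of $\cS$, $s$ and $\varkappa$.

Our main result is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{th:main}
Let Assumption A hold, let $\|[x^\cS]_{-n}^n\|_2\le\sigma A$, and let $\varphi^o\in\C(\Z_0^n)$ satisfy $\|\varphi^o\|_{n,1}^*\le\rb/\sqrt{n+1}$. For any partition into $J$ blocks, with probability at least $1-\alpha$,
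\begin{equation}\label{eq:main}
\|x-\xr\|_{n,2}\le\|x-\varphi^o*y\|_{n,2}+C\sigma\sqrt{s\min\{J,\Lambda\}+\min\{J,\ln n\}\big(\varkappa\sqrt{\rb}+\rb\ln[\e n/\alpha]\big)},
\end{equation}
where $\Lambda=\ln(2+\rb A)$. If $\cS$ is stable, one may take $\Lambda=\min\{\ln(2+\rb A),\,s\ln n\}$.
\end{theorem}

The amplitude $A$ is not an input of the estimator either. For stable spaces a good oracle always exists, which gives the following bound (see Appendix~\ref{app:misc}).

\begin{corollary}\label{cor:stable}
Let Assumption A hold with a stable $\cS$ and $s^2\ln n\le cn$. The causal recursive recovery with $\rb=216s^2\ln n$ satisfies, with probability at least $1-\alpha$,
\[
\|x-\xr\|_{n,2}^2\le C\sigma^2\big(\varkappa^2+s^2\ln^2n\,\ln[\e n/\alpha]\big).
\]
\end{corollary}

\paragraph{Causality and price}
For $J=1$, the expression under the root in \eqref{eq:main} is at most $s+\varkappa\sqrt{\rb}+\rb\ln[\e n/\alpha]$, whatever the amplitude. This implies the bound \eqref{eq:old} for $\alpha\le1/2$. Up to a constant, the same bound holds when the delay is any fixed fraction of $n$. With no delay at all, and $A$ and $\rb$ polynomial in $n$, the remainder grows by a factor $O(\sqrt{\ln n})$. The constant in front of the oracle error is one in all cases.

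\section{Lower bound for causal recovery}\label{sec:lower}
The bound \eqref{eq:old} does not involve the amplitude, so one may suspect that $\Lambda$ comes from our proof. In fact it is necessary, even when $\varkappa=0$, $\rb=1$ and the subspace is known. The proof is in Appendix~\ref{app:misc}.

\begin{theorem}\label{th:lower}
Let $C\ln n\le s\le c\sqrt{n/\ln n}$ and $A\ge n^8$. There exist a stable space $\cS$ of dimension at most $s$ and a set $\cX\subset\{x\in\cS:\|x_{-n}^n\|_2\le\sigma A\}$ with the following properties.

\noindent$1^o$. For each $x\in\cX$ there is $\varphi^o\in\C(\Z_0^n)$ with $\|\varphi^o\|^*_{n,1}\le1/\sqrt{n+1}$ and $\E\|x-\varphi^o*y\|_{n,2}^2\le3\sigma^2$.

\noindent$2^o$. Every causal estimator $\widehat x$ satisfies
\[
\sup_{x\in\cX}\E\|x-\widehat x\|_{n,2}^2\ge c'\sigma^2s\min\{\ln A,\,s\}.
\]
\end{theorem}

On this set the non-causal estimator of \cite{OHJN16} has risk $O(\sigma^2s)$. The causal recursive recovery has risk $O(\sigma^2s\min\{\ln A,s\ln n\})$; see the end of Appendix~\ref{app:upper}. Hence the minimax causal risk on $\cX$ is of order exactly $\sigma^2s\ln A$ when $n^8\le A\le\e^s$, and for larger $A$ the two bounds differ by at most a factor $O(\ln n)$. Taking $A$ large also shows that the exponent of $s$ in Corollary~\ref{cor:stable} cannot be lowered.

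\section{Discussion}
\paragraph{Why the amplitude matters}
In the proof of Theorem~\ref{th:lower}, the signal is a strong known component plus a perturbation. A tiny change of the filter, applied to the strong component, can produce a large change of the output. The oracle uses this to follow the perturbation at almost no cost. A non-causal estimator pays once for each of the $s$ unknown coefficients. A causal estimator faces about $s$ directions which are nearly invisible before time $0$ and then grow. It pays for such a direction each time its size doubles.

\paragraph{Related ideas}
Step \eqref{eq:step} is an implicit online update \cite{KW97,KB10}. Its second term, and the log-determinant used to analyze it, come from online least squares \cite{Vovk01,AW01}. The representation of a squared $\ell_1$-norm as a minimum of weighted quadratic forms is standard \cite{MP05}. Step sizes proportional to the coefficients are used in echo cancellation \cite{Dut00}, and step sizes which grow with the largest iterate appear in \cite{IHC23}. Splitting the noise along the hidden subspace is the method of \cite{OHJN16}; we use a sequential form of it. The lower bound uses a discrete Gaussian analogue of the relation between causal error and information \cite{Dun70}.

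\paragraph{What remains open}
We do not know whether the factor $\ln n$ on the terms containing $\rb$ is needed, or whether the dependence on intermediate values of $J$ is optimal. Like the penalized estimator of \cite{OHJN16}, and unlike their constrained one, $\xr$ uses the noise level.

\section{Details of algorithm implementation}
Each term of \eqref{eq:step} is quadratic or quadratic-over-linear. A step is thus a second-order cone program with $O(n)$ variables, solvable to any given accuracy in polynomial time. For fixed $f$ the optimal step sizes are
\[
\gamma_k=\max\Big\{\gamma_k^{j-1},\ \lambda^{-1}\big(|f_k-f_k^{j-1}|^2+|f_k^{j-1}|^2\big)^{1/2}\Big\},
\]
where $\lambda>0$ solves the scalar equation $\lambda(\Gamma-\|\gamma\|_1)=a$. Multiplication by $I_jT$, $I_{<j}T$ and their adjoints takes $O(n\ln n)$ operations. Our theorems concern exact minimizers, and we report no numerical experiments.

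\section{Conclusion}
A causal estimator, computed by convex optimization, can compete with the best one-sided filter with leading constant one. Giving up the future costs logarithmic factors in the remainder, and the logarithm of the signal-to-noise ratio among them is unavoidable.

\appendix
\section{Preliminaries}
We write $\langle u,v\rangle=u^Hv$. The spectral, Frobenius and nuclear norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $e_k$ is the $k$-th coordinate vector.

\paragraph{Convolution matrices}
Parseval's identity, applied to each row, gives
\begin{equation}\label{eq:frob}
\|T(v)\|_F^2=N^{-1}\sum_{\tau=0}^n\|\Delta^\tau v\|_{n,2}^2.
\end{equation}
Define $M_k$ by $M_kv_{-n}^n=[\phi^k*v]_0^n$, and let $M_{k,j}$ be its submatrix with rows and columns in $B_j$. A $b\times b$ triangular matrix of ones splits into two triangles of half the size and a rectangle of nuclear norm at most $b/2$. By recursion its nuclear norm is at most $Cb\ln(\e b)$. Up to diagonal unitary factors, $NM_{k,j}$ is one such triangle and $NM_k$ consists of two. Bounding spectral norms by Frobenius norms, we get
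\begin{equation}\label{eq:M}
\|M_k\|\le1,\qquad\|M_k\|_*\le C\ell,\qquad\|M_{k,j}\|\le|B_j|/N,\qquad\|M_{k,j}\|_*\le C\ell|B_j|/N.
\end{equation}

\paragraph{Deviation bounds}
\begin{itemize}
\item For a positive semidefinite matrix $H$, \cite[Lemma~1]{LM00} implies that $\zeta^HH\zeta\le4\Tr H+3u\|H\|$ with probability at least $1-\e^{-u}$. For any square matrix $M$, the singular value decomposition gives $|\zeta^HM\zeta|\le\zeta^HH\zeta$ with $2H=(M^HM)^{1/2}+(MM^H)^{1/2}$. Hence
\begin{equation}\label{eq:quad}
\big(\E|\zeta^HM\zeta|^q\big)^{1/q}\le C(\|M\|_*+q\|M\|),\qquad q\ge1.
\end{equation}
\item Let $v^j\in\C^N$ be supported on $B_j$ and determined by the $\zeta_\tau$ with $\tau<\min B_j$. Given these variables, $\Re\langle\zeta_0^n,v^j\rangle$ is $\mathcal N(0,\|v^j\|_2^2)$. Markov's inequality for the exponential martingale shows that, for any fixed $\theta>0$, with probability at least $1-\alpha/2$,
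\begin{equation}\label{eq:mart}
\sigma\sum_j\Re\langle\zeta_0^n,v^j\rangle\le\theta\sum_j\|v^j\|_2^2+\sigma^2\ell/\theta.
\end{equation}
\end{itemize}

\paragraph{Sequential dimension}
For an $N\times N$ matrix $K\succeq0$ put
\[
K_j=I_{\le j}KI_{\le j},\qquad Q_j=I_{\le j}(I+K_j)^{-1}I_{\le j},\qquad d(K)=\sum_{j=1}^J\Tr\big[I_j(I-Q_j)\big].
\]
Clearly $d(0)=0$ and $d(K)\le N$. Since $v^HQ_jv$ is the maximum of $2\Re\langle w,v\rangle-w^H(I+K)w$ over $w=I_{\le j}w$, we have $0=Q_0\preceq Q_1\preceq\dots\preceq Q_J\preceq I$. Moreover $I_jQ_{j-1}=0$, so
\begin{equation}\label{eq:Q}
Q_jI_jQ_j=(Q_j-Q_{j-1})I_j(Q_j-Q_{j-1})\preceq Q_j-Q_{j-1}.
\end{equation}
Summing over $j$ shows that $U=\sum_jI_jQ_j$ satisfies $\|U\|\le1$.

\begin{lemma}\label{lem:add}
For any matrix $Y$ with $N$ rows,
\[
d(K+YY^H)\le d(K)+\rank(Y)\min\{J,\,\ln(1+\|Y\|_F^2)\}.
\]
\end{lemma}
\begin{proof}
Let $H_j=I+Y^HQ_jY$. By the Woodbury identity, adding $YY^H$ to $K$ subtracts $Q_jYH_j^{-1}Y^HQ_j$ from $Q_j$. By \eqref{eq:Q}, the $j$-th term of $d$ then grows by at most $\Tr[H_j^{-1}(H_j-H_{j-1})]$. This quantity is at most $\rank Y$. Since $1-z\le-\ln z$, it is also at most $\ln\det H_j-\ln\det H_{j-1}$. Finally, $H_0=I$ and $H_J\preceq I+Y^HY$.
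\end{proof}

\begin{lemma}\label{lem:stable}
Let $\cS$ be stable of dimension $s\le N$, and let $p_t=\sup\{|v_t|^2:v\in\cS,\ \|v_0^t\|_2\le1\}$. Then $p_t$ is nonincreasing and $\sum_{t=0}^np_t\le2s^2\ln(2n+1)$. If the range of $K$ is contained in $\cS_n=\{v_0^n:v\in\cS\}$, then $d(K)\le\sum_{t=0}^np_t$.
\end{lemma}
\begin{proof}
Monotonicity follows from shift-invariance. We claim that $|v_t|\le(2n+1)^{s-1}\|v_0^{s-1}\|_\infty$ for $v\in\cS$ and $0\le t\le n$. This is clear for $s=1$. For $s>1$, the sequence $u_t=v_{t+1}-w_sv_t$ lies in a stable space of dimension $s-1$. It satisfies $\|u_0^{s-2}\|_\infty\le2\|v_0^{s-1}\|_\infty$ and $|v_t|\le|v_0|+\sum_{i=0}^{t-1}|u_i|$, and the claim follows by induction.

Thus the matrix $V$ of the map $v_0^{s-1}\mapsto v_0^n$ has $\|V\|^2\le(2n+1)^{2s-1}$. Let $V_t$ consist of its rows $0,\dots,t$, and let $H_t=V_t^HV_t$. Then $H_{s-1}=I$ and $p_t=1-\det H_{t-1}/\det H_t$ for $t\ge s$. Hence $\sum_tp_t\le s+\ln\det H_n\le2s^2\ln(2n+1)$.

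For the last claim, $I_{\le j}-Q_j$ lies between $0$ and $I$ and has range in $I_{\le j}\cS_n$. It is therefore dominated by the orthogonal projector onto that space. For $t\in B_j$, the $t$-th diagonal entry of this projector is at most $p_t$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}
\subsection{Proof idea}
We first show, for arbitrary data, that $\xr$ fits $y$ almost as well as the oracle, with a margin proportional to the total movement $G$ of the filter. It remains to bound the correlation of $\xr$ with the noise. Inside block $j$, the previous filter $f^{j-1}$ contributes a martingale and a small quadratic form. The increment $f^j-f^{j-1}$ depends on the new noise, and its contribution is charged to $G$. On the low-rank part of $T$ this costs the sequential dimension. On the rest of $T$, monotonicity of the step sizes lets us sum over time \emph{before} maximizing over frequencies. This is why no product of $s$ and $\rb$ appears in \eqref{eq:main}.

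\subsection{Extended formulation}
The following statement holds for every signal and every budget.

\begin{theorem}\label{th:ext}
Define $\xr$ with $a=6L\rb$ and any $\Gamma>0$. Let $T(x)=S+E$ be a deterministic decomposition with $\max_k\|Ee_k\|_2\le\nu$, and let $K\succeq\Gamma SS^H$ be deterministic. Let $\|\varphi^o\|^*_{n,1}\le\rb/\sqrt N$, and put
\[
\Xi=\rb+\Gamma(\nu^2+\sigma^2\ell),\qquad\cR=\sigma^2d(K)+\sigma^2\ell\,\Xi+a^2/\Gamma.
\]
Then $\|x-\xr\|_{n,2}\le\|x-\varphi^o*y\|_{n,2}+C\sqrt\cR$ with probability at least $1-\alpha$.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:ext}}
As vectors, $x$, $y$, $\zeta$ and $\widehat x=\xr$ denote restrictions to $\{0,\dots,n\}$. Write $\varphi^o=\sum_kf^o_k\phi^k$, so that $\|f^o\|_1\le\rb$, and put
\[
u=Tf^o,\qquad r=\|x-\widehat x\|_2,\qquad b=\|x-u\|_2,\qquad h^j=f^j-f^{j-1},
\]
\[
G=\sum_{j=1}^J\Big(\|I_{<j}Th^j\|_2^2+\sum_k\frac{|h_k^j|^2}{\gamma_k^j}\Big).
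\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:h}
\|h^j\|_2^2\le\|h^j\|_1^2\le\Gamma\sum_k|h^j_k|^2/\gamma^j_k.
\end{equation}

\paragraph{$1^o$.}
We prove that, for all $y$,
\begin{equation}\label{eq:det}
\|y-\widehat x\|_2^2+G/2\le\|y-u\|_2^2+a^2/\Gamma.
\end{equation}
The derivative of \eqref{eq:step} at $f^j$ in the feasible direction $f^o-f^j$ is nonnegative. After expanding squares, this reads
\begin{align*}
\|I_j(y-Tf^j)\|_2^2+\|I_{<j}Th^j\|_2^2\le{}&\|I_j(y-u)\|_2^2+\|I_{<j}T(f^o-f^{j-1})\|_2^2-\|I_{\le j}T(f^o-f^j)\|_2^2\\
&+2\Re\sum_k\overline{h_k^j}(f_k^o-f_k^j)/\gamma_k^j.
\end{align*}
The second and third terms on the right telescope. Summing over $j$ gives
\begin{equation}\label{eq:tele}
\|y-\widehat x\|_2^2+\sum_j\|I_{<j}Th^j\|_2^2\le\|y-u\|_2^2+2\rb\max_k\Big|\sum_j\frac{h^j_k}{\gamma^j_k}\Big|-P,\qquad P=2\Re\sum_{j,k}\frac{\overline{h^j_k}f^j_k}{\gamma^j_k}.
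\end{equation}
Let $\lambda_j=a/(\Gamma-\|\gamma^j\|_1)$. This sequence is nondecreasing, and $\lambda_0=2a/\Gamma$. Optimality in $\gamma$ gives
\begin{equation}\label{eq:kkt}
|h_k^j|^2+|f_k^{j-1}|^2\le(\lambda_j\gamma_k^j)^2,\quad\text{with equality if }\gamma_k^j>\gamma_k^{j-1}.
\end{equation}
In particular $|f_k^j|\le\sqrt2\lambda_J\gamma_k^j$. Summation by parts yields
\[
\Big|\sum_j\frac{h^j_k}{\gamma^j_k}\Big|=\Big|\frac{f_k^J}{\gamma_k^J}+\sum_{j=1}^{J-1}\frac{f_k^j}{\gamma_k^j}\Big(1-\frac{\gamma_k^j}{\gamma_k^{j+1}}\Big)\Big|\le\sqrt2\lambda_J\min\Big\{J,\,1+\ln\frac{\gamma^J_k}{\gamma^1_k}\Big\}\le\sqrt2\lambda_JL.
\]
Next, $2\Re\,\overline{h_k^j}f_k^j=|h_k^j|^2+|f_k^j|^2-|f_k^{j-1}|^2$. Summing by parts again and using $f^0=0$,
\[
P\ge\sum_{j,k}\Big[\frac{|h_k^j|^2}{\gamma_k^j}+|f_k^{j-1}|^2\Big(\frac1{\gamma_k^{j-1}}-\frac1{\gamma_k^j}\Big)\Big].
\]
This gives $P\ge\sum_{j,k}|h_k^j|^2/\gamma_k^j$. Also, the coefficients of $|h_k^j|^2$ and $|f_k^{j-1}|^2$ are both at least $(\gamma_k^j-\gamma_k^{j-1})/(\gamma_k^j)^2$. By the equality case of \eqref{eq:kkt},
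\[
P\ge\sum_j\lambda_j^2\big(\|\gamma^j\|_1-\|\gamma^{j-1}\|_1\big)=\sum_j\lambda_j^2\Big(\frac a{\lambda_{j-1}}-\frac a{\lambda_j}\Big)\ge a(\lambda_J-\lambda_0).
\]
Insert the average of these two lower bounds in \eqref{eq:tele}. Since $a/2\ge2\sqrt2L\rb$, the terms with $\lambda_J$ have a nonpositive sum. As $a\lambda_0/2=a^2/\Gamma$, we obtain \eqref{eq:det}, or equivalently
\begin{equation}\label{eq:basic}
r^2+G/2\le b^2+a^2/\Gamma+2\sigma\Re\langle\zeta,\widehat x-u\rangle.
\end{equation}

\paragraph{$2^o$.}
We fix a good event. Let $\zeta^j=I_j\zeta$, $Z=T(\zeta)$ and $W=T-S=E+\sigma Z$. Let $Z'$ be the part of $Z$ produced by the noise of the current block:
\[
Z'_{tk}=\sum_{\tau\in B_j}\phi^k_{t-\tau}\zeta_\tau,\qquad t\in B_j.
\]
With probability at least $1-\alpha/2$, the following hold for all $t,k,j$:
\begin{align}
\textstyle\sum_i\langle\zeta^i,(I-Q_i)\zeta^i\rangle&\le C(d(K)+\ell),\label{e1}\\
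|Z_{tk}|^2+|Z'_{tk}|^2&\le C\ell/N,\label{e2}\\
|\langle\zeta^j,Q_jI_jZ'e_k\rangle|&\le C\ell|B_j|/N,\label{e3}\\
\textstyle\sum_i|\langle\zeta^i,UEe_k\rangle|^2&\le C\nu^2\ell,\label{e4}\\
\textstyle\big(\sum_i|\langle\zeta^i,UZe_k\rangle|^2\big)^{1/2}&\le C\ell.\label{e5}
\end{align}
There are at most $5N^2$ inequalities here, and $5N^2\e^{-5\ell}\le\alpha/2$. By Markov's inequality it suffices to prove the same bounds for the $L_q$-norms of the left-hand sides, with $q=5\ell$.

The first four follow from \eqref{eq:quad}. The forms in \eqref{e1}, \eqref{e2} and \eqref{e4} are positive semidefinite, with traces at most $d(K)$, $2/N$ and $\nu^2$, and the first has norm at most one. For \eqref{e3} we use \eqref{eq:M} and $\|Q_j\|\le1$. For \eqref{e5}, take independent random signs $\epsilon_i$ and put $D_\epsilon=\sum_i\epsilon_iI_i$. Then
\[
\sum_i|\langle\zeta^i,UZe_k\rangle|^2=\E_\epsilon\big|\langle\zeta_0^n,D_\epsilon UM_k\zeta_{-n}^n\rangle\big|^2.
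\]
For each $\epsilon$, this quadratic form in $\zeta_{-n}^n$ has norm at most one and nuclear norm at most $C\ell$, by \eqref{eq:M} and $\|U\|\le1$. Jensen's inequality and \eqref{eq:quad} give the required moment bound. From now on we assume \eqref{e1}--\eqref{e5}.

\paragraph{$3^o$.}
Put $\xi^j=Q_j\zeta^j$, $\eta^j=\zeta^j-\xi^j$ and $g^j=f^{j-1}-f^o$. Then $\zeta^j=I_j\eta^j+I_j\xi^j$ and $I_j\xi^j=\xi^j+I_{<j}\eta^j$. Since $I_j(\widehat x-u)=I_jT(h^j+g^j)$, we have $\langle\zeta,\widehat x-u\rangle=\delta^{(1)}+\delta^{(2)}+\delta^{(3)}$, where
\begin{gather*}
\delta^{(1)}=\sum_j\big[\langle I_j\eta^j,\widehat x-u\rangle+\langle I_{<j}\eta^j,Th^j\rangle+\langle\xi^j,Sh^j\rangle\big],\\
\delta^{(2)}=\sum_j\langle\xi^j,Wh^j\rangle,\qquad\delta^{(3)}=\sum_j\langle\zeta^j,Q_jI_jTg^j\rangle.
\end{gather*}
Because $\eta^j=K_j\xi^j$ and $K\succeq\Gamma SS^H$,
\[
\|\eta^j\|_2^2+\Gamma\|S^H\xi^j\|_2^2\le\langle\eta^j+\xi^j,\eta^j\rangle=\langle\zeta^j,(I-Q_j)\zeta^j\rangle.
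\]
The Cauchy--Schwarz inequality, \eqref{eq:h} and \eqref{e1} now give
\begin{equation}\label{eq:d1}
|\delta^{(1)}|\le C\sqrt{d(K)+\ell}\,\big(r+b+\sqrt G\big).
\end{equation}
For the second term, note that $\langle\xi^j,v\rangle=\langle\zeta^j,Uv\rangle$ for all $v$, and that $\gamma^j_k\le\gamma_k^J$. By \eqref{e4} and \eqref{e5},
\begin{equation}\label{eq:d2}
|\delta^{(2)}|^2\le G\sum_k\gamma_k^J\sum_j|\langle\zeta^j,UWe_k\rangle|^2\le CG\,\Gamma\ell(\nu^2+\sigma^2\ell)\le CG\ell\,\Xi.
\end{equation}

\paragraph{$4^o$.}
Let $v^j=I_jQ_jI_j(T-\sigma Z')g^j$. Both $I_j(T-\sigma Z')$ and $g^j$ are determined by the noise before $B_j$, so \eqref{eq:mart} applies to these vectors. By \eqref{e3} and $\|g^j\|_1\le2\rb$,
\[
\Big|\delta^{(3)}-\sum_j\langle\zeta,v^j\rangle\Big|\le C\sigma\rb\ell.
\]
To bound $v^j$, use $Q_jI_j=Q_j-Q_jI_{<j}$ to write
\[
v^j=I_jQ_j\big[I_j(\widehat x-u)+I_{<j}Th^j-Sh^j-Wh^j-\sigma I_jZ'g^j\big].
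\]
Here $\|Q_jS\|^2\le\|Q_jK_jQ_j\|/\Gamma\le1/\Gamma$. By \eqref{e2},
\[
\|Wh^j\|_2^2\le C(\nu^2+\sigma^2\ell)\|h^j\|_1^2,\qquad\|I_jZ'g^j\|_2^2\le C\rb^2\ell|B_j|/N.
\]
Together with \eqref{eq:h}, this gives, for an absolute constant $C_1\ge1$,
\[
\sum_j\|v^j\|_2^2\le C_1\big(r^2+b^2+\Xi G+\sigma^2\rb^2\ell\big).
\]
Let $b_0=\|x-\varphi^o*x\|_{n,2}$, and apply \eqref{eq:mart} with the deterministic value
\[
\theta=\big(8C_1\Xi+b_0/(\sigma\sqrt\ell)\big)^{-1}.
\]
By \eqref{e2}, $|b-b_0|\le\sigma\|Zf^o\|_2\le C\sigma\rb\sqrt\ell$. Since $\Xi\ge\rb\ge1$, it follows that
\[
C_1\theta\,\Xi\le1/8,\qquad\theta b\le C\sigma\sqrt\ell,\qquad\sigma^2\ell/\theta\le\sigma\sqrt\ell\,b+C\sigma^2\ell\,\Xi.
\]
If $r<b$ there is nothing to prove. Otherwise, writing $r^2+b^2=(r^2-b^2)+2b^2$, we obtain on the event \eqref{eq:mart}
\begin{equation}\label{eq:d3}
2\sigma\Re\,\delta^{(3)}\le\tfrac14(r^2-b^2)+\tfrac14G+C\sigma\sqrt\ell\,b+C\sigma^2\ell\,\Xi.
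\end{equation}

\paragraph{$5^o$.}
The events of $2^o$ and $4^o$ hold together with probability at least $1-\alpha$. Substituting \eqref{eq:d1}--\eqref{eq:d3} in \eqref{eq:basic},
\[
\tfrac34(r^2-b^2)+\tfrac14G\le C\sqrt\cR\,\big(r+b+\sqrt G\big)+C\cR.
\]
Since $C\sqrt{\cR G}\le G/4+C^2\cR$, we get $r^2-b^2\le C\sqrt\cR(r+b)+C\cR$. If $r+b\ge\sqrt\cR$, dividing by $r+b$ gives $r-b\le C\sqrt\cR$. If not, this bound is trivial. \qed

\subsection{Proof of Theorem~\ref{th:main}}
Let $m=\min\{N,\lfloor\varkappa\sqrt{\rb}\rfloor\}$ and $S_1=T(x^\cS)$. Obtain $S_2$ from $T(\varepsilon)$ by keeping the $m$ columns of largest norm and setting the others to zero. Apply Theorem~\ref{th:ext} with
\[
S=S_1+S_2,\qquad E=T(\varepsilon)-S_2,\qquad K=2\Gamma(S_1S_1^H+S_2S_2^H).
\]
By \eqref{eq:frob}, $\|S_1\|_F\le\sigma A$ and $\|T(\varepsilon)\|_F\le\sigma\varkappa$. We can take $\nu^2=\sigma^2\varkappa^2/(m+1)$ if $m<N$, and $\nu=0$ if $m=N$. In both cases $\rb\nu^2\le\sigma^2\varkappa\sqrt{\rb}$. The choice \eqref{eq:par} then gives
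\[
\sigma^2\ell\,\Xi+a^2/\Gamma\le C\sigma^2L\big(\varkappa\sqrt{\rb}+\rb\ell\big).
\]
It remains to bound $d(K)$. If $m=N$, then $d(K)\le N\le\varkappa\sqrt{\rb}$. Otherwise $\rb\varkappa^2<N^2$. By shift-invariance the columns of $S_1$ lie in $\cS_n$, so $\rank S_1\le s$. Also $2\Gamma\sigma^2\le4\rb$, because $L\le2\ell$. Two applications of Lemma~\ref{lem:add} give
\[
d(K)\le d(2\Gamma S_1S_1^H)+m\min\{J,\ln(1+4N^2)\},\qquad d(2\Gamma S_1S_1^H)\le s\min\{J,\ln(1+4\rb A^2)\}.
\]
If $\cS$ is stable, Lemma~\ref{lem:stable} also gives $d(2\Gamma S_1S_1^H)\le2s^2\ln(2n+1)$. Thus $d(K)\le Cs\min\{J,\Lambda\}+2L\varkappa\sqrt{\rb}$. Since $L\le C\min\{J,\ln n\}$, this proves \eqref{eq:main}. \qed

\medskip
For the risk bound quoted after Theorem~\ref{th:lower}, take $\rb=1$ and fix $\Gamma$ by \eqref{eq:par} with $\alpha=1$. Theorem~\ref{th:ext} applies to this single estimator at every confidence level, and $\cR$ is quadratic in $\ln[1/\alpha]$. Integrating over $\alpha$ bounds the risk on $\cX$ by $C\sigma^2(s\Lambda+\ln^2n)$. The second term is absorbed by the first, because $s\ge C\ln n$ and $A\ge n^8$.

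\section{Miscellaneous proofs}\label{app:misc}
\subsection{Proof of Corollary~\ref{cor:stable}}
We adapt the filter from the proof of \cite[Theorem~4.1]{OHJN16}, identifying filters with polynomials. Let $p(z)=\prod_i(1-w_iz)$, $\epsilon=16s\ln n/n$ and $\delta=1-\epsilon$. For small $c$ we have $3\epsilon s\le1$ and $m:=\lfloor n/2\rfloor-s\ge n/4$. Define $q$ by $1-q=p\,\widetilde p$, where $\widetilde p$ is the Taylor polynomial of degree $m$ of $1/p(\delta z)$. Then $q(0)=0$ and $\deg q\le n/2$.

For $|w|\le1$ we have $|1-\delta w|^2-\delta|1-w|^2=(1-\delta)(1-\delta|w|^2)\ge0$. Hence $|p(z)/p(\delta z)|\le\delta^{-s/2}\le1+2\epsilon s$ on the unit circle. There, truncation changes this function by at most
\[
2^s\sum_{i>m}\binom{i+s-1}{s-1}\delta^i\le2^s\delta^{m/2}(1-\sqrt\delta)^{-s}\le(4/\epsilon)^s\e^{-\epsilon n/8}\le n^{-s}\le\epsilon s.
\]
So $|1-q|\le1+3\epsilon s$ on the circle. It follows that $|q|\le3$ there and, by Parseval's identity, that $\|q\|_2^2\le9\epsilon s$.

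Take $\varphi^o=q^2$. It reproduces $\cS$, since $p$ divides $1-q^2$, and
\[
\sqrt N\|\varphi^o\|_{n,1}^*=\sum_{k=0}^n|q(\e^{2\pi\imath k/N})|^2=N\|q\|_2^2\le216s^2\ln n=\rb.
\]
The map $v_{-n}^n\mapsto[\varphi^o*v]_0^n$ has spectral norm at most $9$ and squared Frobenius norm $N\|q^2\|_2^2\le9\rb$. Also $\|\varepsilon_{-n}^n\|_2^2\le2\sigma^2\varkappa^2$. By \eqref{eq:quad}, with probability at least $1-\alpha/2$,
\[
\|x-\varphi^o*y\|_{n,2}^2\le C\sigma^2(\varkappa^2+\rb+\ell).
\]
Now use \eqref{eq:main} with $\Lambda\le s\ln n$ and confidence $1-\alpha/2$. Theorem~\ref{th:ext} allows this without changing $\Gamma$, at the cost of a constant. The inequality $\varkappa\sqrt{\rb}\ln n\le\varkappa^2+\rb\ln^2n$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:lower}}
The assumptions force $n$ and $s$ to be large. Put $m=\lfloor s/10\rfloor$, $\beta=1/(2N)$ and $w_i=\beta^{1/n}\e^{2\pi\imath i/n}$ for $-2m\le i<3m$. Let $\cS$ be the span of the sequences $w_i^t$ and $tw_i^t$. It is stable and has dimension $10m$. We equip it with the norm $\|v\|=\|v_{-n}^n\|_2$. Define
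\[
\omega=\min\{2^{m/2},A^{1/32}\},\qquad R=n^2\omega^2,\qquad x^0_t=\sigma R^2\sum_iw_i^t,\qquad\cX=\{x^0+v:\ v\in\cS,\ \|v\|\le\sigma R\}.
\]
Since $|w_i^t|\le2N$ for $|t|\le n$, every $x\in\cX$ has $\|x\|\le\sigma n^3R^2=\sigma n^7\omega^4\le\sigma A$.

\paragraph{$1^o$.}
We construct the oracle for $x=x^0+v\in\cX$. Since $w_i^n=\beta$, we have $\beta\Delta^nx^0=x^0$, and $v'=v-\beta\Delta^nv$ has the form $v'_t=\sum_ib_iw_i^t$. Let $\psi_\tau=v'_\tau/(n\sigma R^2)$ for $0\le\tau<n$, and $\psi_\tau=0$ otherwise. Orthogonality of the $n$-th roots of unity gives $\sum_\tau\psi_\tau w_i^{-\tau}=b_i/(\sigma R^2)$, so $\psi*x^0=v'$. Also $\|\psi\|_2\le2/(nR)$.

Let $\varphi^o$ agree with $\psi$ except that $\varphi^o_n=\beta$. Then
\[
\sqrt N\|\varphi^o\|^*_{n,1}\le N\beta+N\|\psi\|_2\le1,\qquad x-\varphi^o*x=-\psi*v.
\]
The bias is at most $\|\psi\|_1\|v\|\le2\sigma/\sqrt n\le\sigma$, and the variance is $2\sigma^2N\|\varphi^o\|_2^2\le2\sigma^2$. This proves the first claim.

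\paragraph{$2^o$.}
We find a subspace of $\cS$ of dimension at least $m/6$ on which
\begin{equation}\label{eq:hidden}
\|v_{-n}^{-1}\|_2\le\|v\|/\omega.
\end{equation}
Consider
\[
g(\vartheta)=\cos^{2m}(\vartheta/2)\int_0^\vartheta\sin^{2m}(u/2)\,du.
\]
It has the form $g_0(\vartheta)+\vartheta g_1(\vartheta)$, where $g_0,g_1$ are trigonometric polynomials of degree at most $2m$. For $|\vartheta|\le\pi$, the integrand is largest at $u=\vartheta$, so $|g(\vartheta)|\le\pi4^{-m}$. For $|\vartheta-2\pi|\le\pi/2$,
\[
g(\vartheta)\ge2^{-m}\int_0^\pi\sin^{2m}(u/2)\,du=\pi8^{-m}\binom{2m}m\ge\frac{\pi2^{-m}}{2m+1}.
\]
Let $\mathcal Z$ be the span of the $n$-periodic sequences $\e^{2\pi\imath it/n}$, $0\le i<m$, with the norm $\|z_0^{n-1}\|_2$. The form $\sum_{n/4\le t\le3n/4}|z_t|^2$ on $\mathcal Z$ has eigenvalues in $[0,1]$ and trace at least $m/3$. At least $m/6$ of its eigenvalues are therefore at least $1/6$. For $z$ in the span of the corresponding eigenvectors, put
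\[
v_t=\beta^{t/n}g(\pi+2\pi t/n)\,z_t.
\]
Then $v\in\cS$, and
\[
\|v_{-n}^{-1}\|_2\le\beta^{-1}\pi4^{-m}\|z_0^{n-1}\|_2,\qquad\|v\|\ge\frac{\beta\pi2^{-m}}{\sqrt6\,(2m+1)}\|z_0^{n-1}\|_2.
\]
So $z\mapsto v$ is injective on this span. The ratio of the two bounds is $4\sqrt6(2m+1)N^22^{-m}$, which is at most $2^{-m/2}$ when $s\ge C\ln n$. This proves \eqref{eq:hidden}.

\paragraph{$3^o$.}
Fix an orthonormal basis of $\cS$, and let the row vector $a_t$ list its values at time $t$. Draw $v_t=\sigma\omega\,a_t\chi$, where $\chi$ is independent of the noise and has independent coordinates distributed as $\zeta_0$. Let $x=x^0+v$, and put
\[
H_t=\omega^{-2}I+\sum_{\tau=-n}^ta_\tau^Ha_\tau.
\]
Given $y_{-n}^t$, the posterior variance of $x_t$ is $2\sigma^2k_t$, where $k_t=a_tH_t^{-1}a_t^H=1-\det H_{t-1}/\det H_t$. For $t\ge0$, shift-invariance and Lemma~\ref{lem:stable} give
\[
k_t\le p_n\le2s^2\ln(2n+1)/N\le1/2,
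\]
so $2k_t\ge-\ln(1-k_t)$. We have $H_{-1}\preceq H_n=(1+\omega^{-2})I$. By \eqref{eq:hidden}, at least $m/6$ eigenvalues of $H_{-1}$ are at most $2\omega^{-2}$. The Bayes risk of any causal estimator is therefore at least
\begin{equation}\label{eq:bayes}
2\sigma^2\sum_{t=0}^nk_t\ge\sigma^2\ln\frac{\det H_n}{\det H_{-1}}\ge\frac{\sigma^2m}6\ln\frac{\omega^2}2.
\end{equation}

\paragraph{$4^o$.}
It remains to restrict the prior to $\cX$. Given a causal estimator, project each $\widehat x_t$ onto the disc with center $x^0_t$ and radius $\sigma R$. This preserves causality and does not increase the loss on $\cX$. When $\|v\|>\sigma R$, the squared loss of the projected estimator is at most
\[
2(N+1)\|v\|^2\le2(N+1)\|v\|^4/(\sigma R)^2.
\]
Since $\E\|v\|^4\le8s^2\sigma^4\omega^4$, this event contributes at most $16(N+1)s^2\sigma^2/n^4\le\sigma^2$ to the Bayes risk. By \eqref{eq:bayes},
\[
\sup_{x\in\cX}\E\|x-\widehat x\|_{n,2}^2\ge\frac{\sigma^2m}6\ln\frac{\omega^2}2-\sigma^2\ge c'\sigma^2s\min\{\ln A,\,s\},
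\]
which is the second claim. \qed

\end{document}
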